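# The Limit of Subspace Fidelity for Sparse Recovery with Rotationally Invariant Matrices at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—The alternating subspace method of Zhu, Ma, Li and Li makes ADMM cheaper by confining its least-squares step to a subset of the columns. We determine what any method of this kind can achieve with at most $m$ columns per step. We consider $M\times N$ right-rotationally invariant matrices with polynomially bounded condition number, i.i.d. sub-Gaussian signals, polynomially small noise, and proportional dimensions $m<M<N$. A method sees the matrix through matrix–vector products and finite-precision convex fidelity problems on $m$ columns, and is otherwise unrestricted. For all but countably many ratios $m/N$, the best worst-case mean-squared error equals that of Bayes-optimal approximate message passing with only $m$ noiseless Gaussian measurements. At logarithmic precision, this error is approached in $O(\log^2N)$ steps and cannot be improved in $o(N/\log^2N)$ steps. For Bernoulli–Gaussian signals of small density $\epsilon$, fast and accurate recovery therefore needs subspaces $\Omega(\log(1/\epsilon))$ times larger than the support. Below this size, there are LASSO problems on which ADMM reaches any fixed relative accuracy in boundedly many iterations, while every such method needs almost linearly many steps.**

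***Index Terms*—Compressed sensing, alternating subspace method, lower bounds, LASSO problem, approximate message passing, preconditioning**

## I. Introduction

In compressed sensing, a sparse vector $x^\dagger\in\mathbb R^N$ is observed through $M<N$ noisy measurements
$$
y=Ax^\dagger+w,\qquad w\sim\mathcal N(0,\sigma_w^2I). \tag{1}
$$
A standard estimate is the minimizer of
$$
\text{(LASSO)}\qquad F(x):=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1 . \tag{2}
$$
Splitting methods such as ADMM, and the related message passing methods VAMP [2] and OAMP [3], alternate a denoiser with a regularized least-squares (RLS) step on all $N$ columns. This step is their most expensive part, and it is also what protects them against ill-conditioning.

The Alternating Subspace Method (ASM) of Zhu, Ma, Li and Li [1] solves the RLS problem only on the columns selected by the denoiser. For generic LASSO problems, they prove local geometric convergence, and global convergence under step-size restrictions or safeguards. Their guiding question is whether this *subspace fidelity* can lower the cost of ADMM without losing its advantages. Once the support is known, a subspace of that size suffices. How large must the subspaces be before it is known?

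We answer this question for all denoisers, step sizes, averaging rules and subspace selection rules at once. We work at high signal-to-noise ratio (SNR) with right-rotationally invariant matrices, the class for which VAMP was designed. In the worst case over this class, restricting the fidelity step to $m$ columns has the same effect as discarding all but $m$ of the measurements.

The closest lower bounds concern other models. Celentano, Montanari and Wu [4] and Montanari and Wu [5] show that Bayes approximate message passing (AMP) is optimal among first-order methods. Their matrices have independent entries, the number of iterations is bounded, and no linear solves are allowed. Recent limits for low-degree estimators [6] and for convex regularization under rotationally invariant designs [7] do not involve subspace solves either. The matrix–vector lower bounds of [9]–[11] concern eigenvalues and linear systems, without a sparse prior. In the other direction, Memory AMP [8] reaches the fixed point of VAMP with products alone, for a fixed limiting spectrum. Our lower bound shows that such a guarantee cannot be uniform over spectra, even if solves on a constant fraction of the columns are added.

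In the model of Sec. III, the results are as follows.

1. **Lower bound.** On an explicit ensemble, no method using $m$ columns, $p$-bit solves and $o(N/(p\log N))$ steps improves on the error of Bayes AMP with $m$ measurements by a fixed margin (Theorem 1).
2. **Matching method.** With $O(\log^2N)$ steps on one fixed set of $m$ columns, this error is approached on every polynomially conditioned ensemble of the class (Theorem 2). Both statements hold in this form for all but countably many ratios $m/N$.
3. **Separation from ADMM.** For sufficiently sparse Bernoulli–Gaussian signals, subspaces many times larger than the support can still be too small. Above the Donoho–Tanner threshold, the restriction then turns boundedly many ADMM iterations into almost linearly many steps (Theorem 3).

Several of our tools are borrowed. Gaussian conditioning is standard in the analysis of AMP [14], and the reduction of orthogonalized queries to a scalar Gaussian channel follows the idea of [5]. Change of measure for adaptive queries was used in [10], and deflation of a Wishart matrix in [9]. Preconditioning with a sketch whose size is the effective dimension comes from [12], [13]. Our contribution is the hard ensemble and the exact relation between subspace dimension and error.

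Sec. III defines the methods and states the two main theorems. Sec. IV builds the hard ensemble, Sec. V gives the matching method, and Sec. VI treats the LASSO. The longer proofs are in the appendices.

## II. Notations

We write $[N]=\{1,\dots,N\}$, and $A_E$ for the columns of $A$ indexed by $E$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a subspace $R$, the projections onto $R$ and $R^\perp$ are $P_R$ and $P_R^\perp$. A *standard Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries, and $Z$ is a standard Gaussian scalar. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Positive constants $c,C$ may depend on the fixed parameters but not on $N$.

Throughout, $M=\lfloor\delta N\rfloor$ and $m=\lfloor\alpha N\rfloor$ with fixed $\delta\in(0,1)$ and $\alpha\in(0,1]$. The entries of $x^\dagger$ are i.i.d. copies of a fixed, centered, non-degenerate, sub-Gaussian variable $X$. The objects $A,x^\dagger,w$ are independent, and $\sigma_w=N^{-b}$ for a fixed $b>0$.

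## III. Subspace Methods and Their Worst-Case Error

### A. Matrices and Methods

*Definition 1 (Regular Ensemble):* A sequence of random matrices $A\in\mathbb R^{M\times N}$ is **$a$-regular** if $AO$ has the law of $A$ for every orthogonal $O$, and w.h.p. all $M$ singular values of $A$ lie in $[N^{-a},N^a]$.

*Definition 2 (Subspace Method):* A **subspace method** of width $m$ and precision $p\ge1$ is a measurable randomized procedure that receives $y$, takes $T$ adaptive steps, and returns an estimate $\hat x$. Each step is one of the following.

1. *Product:* choose $u$ and obtain $Au$, or choose $r$ and obtain $A^Tr$.
2. *Subspace fidelity:* choose $E\subseteq[N]$ with $|E|\le m$, a vector $r$, and a closed proper convex function $\phi$. Obtain $\hat u$ with $\|\hat u-u^*\|\le2^{-p}\|u^*\|$, where
$$
u^*=\arg\min_u\ \tfrac12\|r-A_Eu\|^2+\phi(u). \tag{3}
$$

If (3) has no unique solution, the answer is arbitrary. The procedure has no other access to $A$, and its memory and computation are unlimited.

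An iteration of ASM consists of two products, a denoiser, and one problem (3) with quadratic $\phi$. Definition 2 also allows coordinatewise step sizes, the least-squares steps of greedy methods, and the solution of a whole LASSO problem on a working set. Quantities such as the trace in the third step-size strategy of [1] must be estimated through the allowed steps.

### B. The Error Curve

Let $\mathrm{mmse}(\gamma):=\mathbb E(X-\mathbb E[X\mid\sqrt\gamma X+Z])^2$. This function is continuous and decreasing [15]. With $\sup\emptyset=0$, define
$$
\Psi(\alpha):=\sup\{e>0:\mathrm{mmse}(\alpha/e)>e\},\qquad
\alpha_c:=\sup_{\gamma>0}\gamma\,\mathrm{mmse}(\gamma). \tag{4}
$$
Then $\Psi$ is non-increasing, and $\Psi(\alpha)>0$ exactly when $\alpha<\alpha_c$. The map $e\mapsto\mathrm{mmse}(\alpha/e)$ is the state evolution of Bayes AMP with $\alpha N$ noiseless Gaussian measurements [14]. If $\Psi$ is continuous at $\alpha$, its iterates from $\mathbb EX^2$ converge to $\Psi(\alpha)$.

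**Theorem 1 (Lower bound).** Let $\alpha<\delta$ and $0<e<\Psi(\alpha)$. There are a $6$-regular ensemble and a solver for (3), which w.h.p. meets the requested precision on all requests, with the following property. For every $b>0$, every subspace method of width $m$ that uses this solver and has $Tp=o(N/\log N)$ satisfies
$$
\|\hat x-x^\dagger\|^2\ge eN\quad\text{w.h.p.}
$$

*Proof:* See Sec. IV. ∎

**Theorem 2 (Matching method).** Let $0<\alpha'<\min\{\alpha,\delta\}$, $e>\Psi(\alpha')$ and $b>a>0$. There is a subspace method of width $m$, with $p=O(\log N)$ and $T=O(\log^2N)$, such that on every $a$-regular ensemble and with every solver of that precision,
$$
\|\hat x-x^\dagger\|^2\le eN\quad\text{w.h.p.}
$$
All its fidelity steps are RLS problems on $E=[m]$.

*Proof:* See Sec. V and Appendix C. ∎

Suppose that $b>a\ge6$ and that $\Psi$ is continuous at $\alpha<\delta$, which excludes at most countably many $\alpha$. The two theorems then identify $\Psi(\alpha)$ as the best worst-case error. It does not depend on $M$. The step count in Theorem 1 is optimal up to the factor $p\log N$, because $M$ products reveal $A$.

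The lower bound does not rely on specially chosen solver errors. Suppose each answer is instead $u^*+2^{-p}N^{-1/2}\|u^*\|g$ with a fresh standard Gaussian $g$. A method of precision $p+2\log_2N$ can add this noise itself, at a total variation cost of $O(N^{-3/2})$ per step. Hence Theorem 1 holds for this rounding model whenever $T(p+\log N)=o(N/\log N)$.

## IV. A Hard Ensemble for Subspace Fidelity

### A. Strong and Weak Measurements

By (4), we may increase $e$ so that $\mathrm{mmse}(\alpha/e)>e$. By continuity, there is $\beta\in(\alpha,\delta)$ with
$$
\mathrm{mmse}(\beta/e)>e. \tag{5}
$$
Put $n=\lfloor\beta N\rfloor$. Take independent standard Gaussian matrices $U\in\mathbb R^{M\times n}$, $\Gamma\in\mathbb R^{n\times(n-1)}$ and $H\in\mathbb R^{(n+M)\times N}$, and set
$$
W=\frac{\Gamma\Gamma^T}{N},\qquad
B=\Big[\frac{UW}{\sqrt N},\ N^{-5}I_M\Big],\qquad
A=\frac{BH}{\sqrt N}. \tag{6}
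$$
We call the first $n$ rows of $H$ *strong* and the other $M$ rows *weak*. Let $\Pi$ be the projection of $\mathbb R^{n+M}$ onto the weak coordinates.

A full-space solve can undo the mixing by $B$ and use the weak rows. We show that a subspace method cannot. The first reason is that the strong rows outnumber the columns in any fidelity step.

**Lemma 1.** The ensemble (6) is $6$-regular. W.h.p. $\|B\|\le9$, $\|A\|\le27$, and $\sigma_{\min}(A_E)\ge c_0$ for all nonempty $E$ with $|E|\le m$, where $c_0>0$ is a constant.

*Proof:* See Appendix A. ∎

Our solver for (3) is the proximal gradient iteration, started at zero with step size $27^{-2}$. On the event of Lemma 1, each iteration contracts the distance to $u^*$ by the factor $1-c_0^2/27^2$. Thus $\lceil Cp\rceil$ iterations give precision $p$. Each uses two products, so the method becomes a procedure that makes $O(Tp)=o(N/\log N)$ products and no other steps.

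The second reason is the factor $W$. To isolate the weak rows, a method must find $r$ with $WU^Tr$ almost zero, and this is as hard as finding an approximate null vector of $W$.

**Lemma 2.** Consider any procedure that receives $y$ and makes $o(N)$ adaptive products with the matrix (6). Let $\mathcal L$ be the span of the vectors to which it applies $A^T$. Then w.h.p.
$$
\|\Pi\ell\|\le\|\ell\|/N\qquad\text{for all }\ell\in B^T\mathcal L .
$$

*Proof:* See Appendix A. ∎

### B. Estimation from Confined Queries

It remains to show that queries confined in this way are no more useful than the strong rows alone.

**Proposition 1.** Assume (5). Let $y_0=Hx^\dagger+\sigma_wg$ with an independent standard Gaussian $g$. A randomized procedure receives $y_0$, makes $o(N/\log N)$ adaptive products with $H$ and $H^T$, and returns $\hat x$. Let $\mathcal C$ be the event that $\|\Pi\ell\|\le\|\ell\|/N$ on the span of the vectors to which it applies $H^T$. Then
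$$
\mathbb P\big(\mathcal C,\ \|\hat x-x^\dagger\|^2<eN\big)\to0 .
$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* We turn the subspace method into a procedure as in Proposition 1. The procedure samples $B$ and stops if $\|B\|>9$, which has probability $o(1)$. Otherwise it forms
$$
y=By_0/\sqrt N+w',\qquad w'\sim\mathcal N\big(0,\sigma_w^2(I-BB^T/N)\big).
$$
Given $B$, $H$ and $x^\dagger$, this vector has the law (1). The procedure then runs the method with the solver above, computing $Au=B(Hu)/\sqrt N$ and $A^Tr=H^T(B^Tr)/\sqrt N$. By Lemma 2, the event $\mathcal C$ holds w.h.p. Proposition 1 now gives the theorem. ∎

## V. Attaining the Bound with a Fixed Subspace

With step size $v$, the full-space RLS step maps $u$ to $u+K_v(y-Au)$, where
$$
K_v:=vA^T(I+vAA^T)^{-1}.
$$
Let $s_1\ge\dots\ge s_M$ be the singular values of $A$. The nonzero eigenvalues of $K_vA$ are $f_i=vs_i^2/(1+vs_i^2)$. Define
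$$
\bar f(v):=\frac1N\sum_if_i,\qquad \chi(v):=\frac{\sum_if_i^2}{N\bar f(v)^2}-1 .
$$
The number $N\bar f(v)$ is the effective dimension of the RLS problem. While it stays below $m$, the subspace problem is a good preconditioner for the full one.

**Lemma 3.** Let $0<\alpha_3<\min\{\alpha,\delta\}$ and $E=[m]$. There is $c_1>0$, depending only on $\alpha_3,\alpha,\delta$, such that on any regular ensemble, w.h.p., every $v$ with $\bar f(v)\le\alpha_3$ satisfies
$$
c_1(I+vAA^T)\preceq I+vA_EA_E^T\preceq I+vAA^T .
$$

*Proof:* See Appendix C. ∎

Fix $\alpha'<\alpha_1<\alpha_2<\alpha_3<\min\{\alpha,\delta\}$ and put $\bar\chi=1/\alpha_1-1$. Since $f_i^2\le f_i$, we have $\chi(v)\le\bar\chi$ whenever $\bar f(v)\ge\alpha_1$. The value $\bar\chi$ is that of an orthogonal projection of rank $\alpha_1N$. So for OAMP [3], every spectrum is at least as good as $\alpha_1N$ orthogonal measurements. Algorithm 1 adds artificial noise to make the two equal, so that its denoisers do not depend on the spectrum.

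---
**Algorithm 1: OAMP with a Fixed Subspace**

**Input:** $y$; the functions $\mathcal D_k,\eta$ and the numbers $e_k,k_0$ of Appendix C.

1. *% Tuning.* Increase $v$ geometrically until $\bar f(v)$ passes a uniform random level in $[\alpha_1,\alpha_2]$. Estimate $\bar f$ and $\chi$ with a Gaussian probe.
2. Set $x^0=0$. **For** $k=0,\dots,k_0$:
   - *% Fidelity, computed by preconditioned iteration.* With a fresh standard Gaussian $g^k$, set
   $$\mu^k=x^k+\bar f^{-1}K_v(y-Ax^k)+\sqrt{(\bar\chi-\chi)_+\,e_k}\;g^k .$$
   - *% Denoising.* If $k<k_0$, set $x^{k+1}=\mathcal D_k(\mu^k)$ entrywise.

**Output:** $\hat x=\eta(\mu^{k_0})$.

---

The subspace here is unrelated to the support. Tracking the support can save work on particular problems, but it cannot lower the worst-case error.

## VI. Consequences for the LASSO Problem

### A. The Subspace Must Exceed the Support

Let $\epsilon=\mathbb P(X\neq0)$. If $\alpha>\epsilon$, then by Lemma 1 one accurate fidelity step on the true support recovers the signal on the ensemble (6). Yet Theorem 1 rules out fast recovery for all $\alpha<\min\{\alpha_c,\delta\}$, and $\alpha_c/\epsilon$ can be arbitrarily large.

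**Proposition 2.** Let $X=\xi\Theta$, where $\xi$ is Bernoulli$(\epsilon)$ and $\Theta$ is independent of $\xi$ with a fixed law. As $\epsilon\to0$,
$$
\alpha_c\ge\big(2\,\mathbb E[\Theta^2;|\Theta|\le1]-o(1)\big)\,\epsilon\ln(1/\epsilon).
$$
The constant is $2$ for $\Theta=\pm1$, and exceeds $0.39$ for standard Gaussian $\Theta$.

*Proof:* Let $\pi=\mathbb P(\xi=1\mid\sqrt\gamma X+Z,\Theta)$. Revealing $\Theta$ can only reduce the error, so
$$
\mathrm{mmse}(\gamma)\ge\mathbb E[\Theta^2\pi(1-\pi)]=\epsilon\,\mathbb E[\Theta^2(1-\pi)\mid\xi=1].
$$
Given $\xi=1$, the odds $\pi/(1-\pi)$ equal $\frac{\epsilon}{1-\epsilon}\exp(\gamma\Theta^2/2+\sqrt\gamma\,\Theta Z)$. Take $\gamma=2t\ln(1/\epsilon)$ with $0<t<1$. On $\{|\Theta|\le1\}$ the odds tend to zero pointwise. Apply Fatou's lemma, multiply by $\gamma$, and let $t\to1$. ∎

### B. Separation from ADMM

We use ADMM in the form of [1], with $\mathcal S$ the soft-thresholding operator:
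$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ \tfrac12\|y-Ax\|^2+\tfrac1{2v}\|x-z^k+vs^k\|^2,\\
z^{k+1}&=\mathcal S_{\lambda v}(x^{k+1}+vs^k),\\
s^{k+1}&=s^k+(x^{k+1}-z^{k+1})/v .
\end{aligned} \tag{7}
$$
Start from $z^0=s^0=0$ and let $\bar x^k$ be the mean of $x^1,\dots,x^k$. The Donoho–Tanner threshold is
$$
\delta_{\rm DT}(\epsilon):=\inf_{t\ge0}\big\{\epsilon(1+t^2)+(1-\epsilon)\,\mathbb E(|Z|-t)_+^2\big\}.
$$

**Theorem 3 (Separation on the LASSO).** Let $\delta>\delta_{\rm DT}(\epsilon)$, $\sigma_w=N^{-7}$ and $\lambda=N^{-13}$.

1. On every $6$-regular ensemble, ADMM with $v=1/\lambda$ satisfies, w.h.p. for all $1\le k\le N$,
$$
F(\bar x^k)\le(1+C/k)\min F,\qquad\|\bar x^k-x^\dagger\|^2\le CN/k^2 .
$$
2. Let $\alpha<\min\{\alpha_c,\delta\}$. With the ensemble and solver of Theorem 1, every subspace method of width $m$ with $Tp=o(N/\log N)$ has $F(\hat x)\ge(1+c)\min F$ w.h.p.

*Proof:* See Appendix D. ∎

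The width is the largest subspace used during a run. An ASM run may start with large subspaces and shrink them later. Theorem 3 says that on these problems such large steps are necessary for fast convergence.

## VII. Conclusion

For polynomially conditioned rotationally invariant matrices at high SNR, finite-precision subspace fidelity on $m$ columns is worth $m$ measurements in the worst case. No denoiser or selection rule improves on this within $o(N/(p\log N))$ steps, and a fixed subspace attains it in polylogarithmically many. We have not treated solves in exact arithmetic or noise of constant level. It also remains open how many large steps a method needs before it can safely shrink its subspace.

## Appendix A: Proof of Lemmas 1 and 2

We use three facts about a $k\times l$ standard Gaussian matrix with $k\ge l\ge2$.

- **(G1)** [16] With probability at least $1-2\exp(-t^2/2)$, all singular values lie within $\sqrt l+t$ of $\sqrt k$.
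- **(G2)** [17, Prop. 10.4] If $k-l\ge4$ and $t\ge1$, then $\mathbb P\big(\sigma_{\min}\le(k-l)/(3t\sqrt k)\big)\le t^{-(k-l)}$.
- **(G3)** [18] If $k=l$, then $\mathbb P(\sigma_{\min}\le t/\sqrt k)\le Ct$.

### A. Proof of Lemma 1

Rotational invariance is inherited from $H$. By (G1), w.h.p. $\|U\|,\|\Gamma\|\le2\sqrt N$, $\|H\|\le3\sqrt N$ and $\sigma_{\min}(U)\ge c\sqrt N$. This gives the two norm bounds.

Write $B=(BB^T)^{1/2}O$, where $O$ has orthonormal rows. Then $OH$ is an $M\times N$ standard Gaussian matrix and $BB^T\succeq N^{-10}I$. By (G1), $\sigma_{\min}(A)\ge cN^{-5}$ w.h.p.

For the last assertion it suffices to take $|E|=m$. Let $G$ consist of the strong rows of $H$, and let the columns of $O_E$ be an orthonormal basis of the range of $G_E$. Both $G_E$ and $\Gamma^TO_E$ are standard Gaussian, with at least $cN$ more rows than columns. By (G2) with a large constant $t$, each has $\sigma_{\min}\ge c\sqrt N$ except with probability $3^{-N}$. A union bound covers all $E$.

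For a unit vector $u$ and $g=G_Eu$, it follows that
$$
\|Wg\|\ge\frac{g^TWg}{\|g\|}=\frac{\|\Gamma^Tg\|^2}{N\|g\|}\ge c^3\sqrt N .
$$
Hence $\|A_Eu\|\ge\|UWg\|/N-3N^{-5}\ge c^4/2$. ∎

### B. Proof of Lemma 2

**Claim 1.** Suppose a procedure, whose randomness is independent of $W$, makes $q=o(N)$ adaptive products with $W$. Then w.h.p. $\|Wu\|\ge N^{-3}\|u\|$ on the span of its queries.

*Proof:* We may take the queries $u_1,\dots,u_q$ orthonormal. Let $\Gamma$ have $k\in\{n-1,n\}$ columns. Starting from $\Gamma_0=\Gamma$, define
$$
\nu_t=\frac{\Gamma_{t-1}^Tu_t}{\|\Gamma_{t-1}^Tu_t\|},\qquad
\Gamma_t=\Gamma_{t-1}(I-\nu_t\nu_t^T),\qquad S_t=\Gamma_t\Gamma_t^T .
$$
With $o_t=S_{t-1}u_t$, we have $S_t=S_{t-1}-o_to_t^T/(u_t^To_t)$. So the queries and $o_1,\dots,o_t$ determine the answer $Wu_t$.

By induction and Gaussian conditioning, given the past, $\Gamma_{t-1}$ is a standard Gaussian map from $\{\nu_j\}_{j<t}^\perp$ to $\{u_j\}_{j<t}^\perp$. Therefore
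$$
o_t=\rho_tu_t+\sqrt{\rho_t}\,g_t ,
$$
where $\rho_t\sim\chi^2_{k-t+1}$, the vector $g_t$ is standard Gaussian on $\{u_j\}_{j\le t}^\perp$, and $\rho_t,g_t$ are independent. Thus $k$ affects the transcript only through the laws of the $\rho_t$.

The symmetrized Kullback–Leibler divergence between $\chi_j^2$ and $\chi^2_{j+1}$ is
$$
\tfrac12\,\mathbb E\log(1+Z^2/\chi_j^2)\le\frac1{2(j-2)} .
$$
By the chain rule and Pinsker's inequality, the transcripts for the two values of $k$ are within $O(\sqrt{q/N})=o(1)$ in total variation. The asserted event is determined by the transcript. For $k=n$ it holds w.h.p., since (G3) gives $\sigma_{\min}(\Gamma)\ge1/N$ w.h.p. ∎

We may assume $\mathcal L\neq\{0\}$. Let $r$ minimize $\|WU^Tr\|$ over the unit vectors of $\mathcal L$. An observer who knows $U,H,x^\dagger,w$ and the random seed can run the procedure with $o(N)$ products with $W$. The span of these queries contains $U^T\mathcal L$. By Claim 1, $\|WU^Tr\|\ge N^{-3}\|U^Tr\|$ w.h.p.

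Let $\zeta$ be a unit null vector of $W$. Given $W$, the vector $U\zeta$ is standard Gaussian and independent of $UW$. We can choose $r$ as a function of $UW,H,x^\dagger,w$ and the seed. Hence $r^TU\zeta\sim\mathcal N(0,1)$, and $\|U^Tr\|\ge N^{-1/2}$ w.h.p.

Consequently, for every unit $r'\in\mathcal L$, the strong block of $B^Tr'$ has norm at least $N^{-4}$. Its weak block has norm $N^{-5}$. ∎

## Appendix B: Proof of Proposition 1

Write $x=x^\dagger$ and $\sigma=\sigma_w$. All bounds below are uniform over procedures, so we may fix the random seed. Call $Hu$ a *right* query and $H^T\ell$ a *left* query. Append $\hat x$ as a right query, orthonormalize each family, and drop redundant queries. Pad with right queries so that there are exactly $q=o(N/\log N)$ in all. This does not change $\mathcal C$.

Let $R_t$ and $L_t$ be the spans of the right and left queries after step $t$. The new information at step $t$ is $o_t=P_{L_t}^\perp Hu_t$ or $o_t=P_{R_t}^\perp H^T\ell_t$. Define
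$$
x_t=P_{R_t}^\perp x,\qquad\omega_t=\|x_t\|^2+\sigma^2,\qquad
\varrho_t=P_{L_t}^\perp(y_0-HP_{R_t}x).
$$
Let $\tau$ be the first $t\ge0$ with $\|x_t\|^2<eN$, and put $\tau=q+1$ if there is none. Since $\|x_q\|\le\|\hat x-x\|$, it suffices to prove $\mathbb P(\mathcal C,\tau\le q)\to0$. By (5), $\mathbb EX^2>e$, so $\tau\ge1$ w.h.p. Fix $\gamma>\beta/e$ with $\mathrm{mmse}(\gamma)>e$.

### A. The Law of the Answers

Given $x$, we have $y_0\sim\mathcal N(0,\omega_0I)$. Condition also on $y_0,o_1,\dots,o_t$. Each query depends only on earlier observations. So the unexplored pair $(P_{L_t}^\perp HP_{R_t}^\perp,\ P_{L_t}^\perp g)$ is standard Gaussian, conditioned on the linear relation
$$
P_{L_t}^\perp(Hx_t+\sigma g)=\varrho_t .
$$
The remaining part $P_{L_t}y_0$ only fixes $P_{L_t}g$. Gaussian regression now gives the conditional law of each answer:
$$
\text{left:}\quad o_t\sim\mathcal N\Big(h_tx_t,\ P_{R_t}^\perp-\frac{x_tx_t^T}{\omega_t}\Big),\qquad h_t:=\frac{\ell_t^T\varrho_{t-1}}{\omega_{t-1}}, \tag{8}
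$$
$$
\text{right:}\quad o_t\sim\mathcal N\Big(\frac{a_t\varrho_{t-1}}{\omega_{t-1}},\ \frac{\omega_t}{\omega_{t-1}}P_{L_t}^\perp\Big),\qquad a_t:=u_t^Tx . \tag{9}
$$
Set $a_t=0$ at left steps and $h_t=0$ at right steps. Then
$$
\omega_t=\omega_0-\sum_{j\le t}a_j^2,\qquad
\varrho_t=P_{L_t}^\perp\Big(y_0-\sum_{j\le t,\ j\text{ right}}a_jo_j\Big). \tag{10}
$$

### B. The Total Signal Strength

**Claim 2.** $\mathbb P\big(\mathcal C,\ \sum_{t<\tau}h_t^2>\gamma\big)\to0$.

*Proof:* Put $\pi_t=\varrho_t/\omega_t$. At a left step, $\pi_t=\pi_{t-1}-h_t\ell_t$. At a right step, $\varrho_t=\varrho_{t-1}-a_to_t$, so (9) gives
$$
\pi_t=\pi_{t-1}-\kappa_tP_{L_t}^\perp g_t,\qquad\kappa_t^2=\frac1{\omega_t}-\frac1{\omega_{t-1}} .
$$
Here $g_t$, completed with independent noise on $L_t$, is standard Gaussian in $\mathbb R^{n+M}$ and independent of the past. Set $\kappa_t=0$ at left steps, and write $\pi_0=-\kappa_0g_0$ with $\kappa_0^2=1/\omega_0$. Define
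$$
\Xi=\sum_{0\le t<\tau}\kappa_tg_t,\qquad\Delta=\sum_{0\le t<\tau}\kappa_tP_{L_t}g_t .
$$
On $\{\tau\ge1\}$, sum the recursions and use $\pi_{\tau-1}\perp L_{\tau-1}$ to obtain
$$
\sum_{t<\tau}h_t\ell_t=P_{L_{\tau-1}}(\Delta-\Xi).
$$
On $\mathcal C$ we have $\|P_{L_{\tau-1}}\Pi\|\le1/N$, and therefore
$$
\Big(\sum_{t<\tau}h_t^2\Big)^{1/2}\le\|(I-\Pi)\Xi\|+\|\Xi\|/N+\|\Delta\| . \tag{11}
$$

Given $x$, both $\kappa_t$ and the event $\{t<\tau\}$ are determined before $g_t$ is drawn. Moreover, $\sum_{t<\tau}\kappa_t^2\le1/(eN)$ by telescoping. Hence $\mathbb E\|\Xi\|^2=O(1)$ and $\mathbb E\|\Delta\|^2\le q/(eN)=o(1)$.

For the same reasons, $(I-\Pi)\Xi$ can be realized as an $n$-dimensional Brownian motion $\mathsf B_s$ at a random time $s\le1/(eN)$. The martingale $\|\mathsf B_s\|^2-ns$ has variance $2ns^2=O(1/N)$ on this interval. Doob's inequality gives $\|(I-\Pi)\Xi\|^2\le\beta/e+o(1)$ w.h.p. The claim follows from (11). ∎

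### C. Change of Measure

Choose $\epsilon_0>0$ with $\sqrt{\mathrm{mmse}(\gamma)}-4\epsilon_0>\sqrt e$. Let a bar denote entrywise clipping to $[-K,K]$, with $K$ so large that $\mathbb E(X-\bar X)^2<\epsilon_0^2$. Then $x$ lies w.h.p. in
$$
\mathcal X=\{x:\ \|x\|^2\le2N\,\mathbb EX^2,\ \ \|x-\bar x\|\le\epsilon_0\sqrt N\}.
$$

Fix $k\in[q]$ and put $D=(y_0,o_1,\dots,o_{k-1})$. Note that $D$ determines $R_k$. Let $\mathcal G_k$ be the event, determined by $(x,D)$, that

- $\tau=k$ and $x\in\mathcal X$;
- $\sum_{t<k}h_t^2\le\gamma$;
- every vector in $D$ has norm at most $CN$.

By Claim 2 and (G1),
$$
\mathbb P(\mathcal C,\tau\le q)\le o(1)+\sum_{k=1}^q\mathbb P(\mathcal G_k). \tag{12}
$$

On $\mathcal G_k$, round the parameters $\theta=(\omega_0,(a_t,h_t)_{t<k})$ to multiples of $N^{-10}$. Round $\omega_0$ upward and the others toward zero. The result $\theta'$ takes at most $N^{Cq}$ values, and each satisfies $\sum_t(h_t')^2\le\gamma$.

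For each such $\theta'$, define a law $\mathbb Q_{\theta'}$ for $(x,D)$. Draw $x$ from the prior, and independently draw $y_0\sim\mathcal N(0,\omega_0'I)$. Then run the procedure with the following answers.

- A left query receives $P_{R_t}^\perp(h_t'x+z_t)$, with a fresh standard Gaussian $z_t$.
- A right query receives a draw from (9), with $\theta'$ in place of $\theta$ in (9) and (10).

We compare the densities of $\mathbb P$ and $\mathbb Q_{\theta'}$ factor by factor, on the part of $\mathcal G_k$ where $\theta$ rounds to $\theta'$. On $R_t^\perp$, the covariance in (8) is at most the identity and has determinant $\sigma^2/\omega_t$. So the density of (8) is at most $\sqrt{\omega_t}/\sigma\le N^C$ times that of $\mathcal N(h_tx_t,P_{R_t}^\perp)$.

After this replacement, only the rounding distinguishes the two laws. For $t<k$ we have $eN\le\omega_t\le CN$, so all variances are bounded below by a constant. By (10) and $\sum_j|a_j|\le CN$, all means have norm $O(N^{3/2})$. Rounding changes each mean by $O(N^{-8})$ and each variance by $O(N^{-10})$. Thus each log-density changes by $O(N^{-6})$. Multiplying the factors and summing over $\theta'$ gives
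$$
\mathbb P(\mathcal G_k)\le N^{Cq}\max_{\theta'}\ \mathbb Q_{\theta'}\big(x\in\mathcal X,\ \|P_{R_k}^\perp x\|^2<eN\big). \tag{13}
$$

### D. The Scalar Channel

Under $\mathbb Q_{\theta'}$, the data depend on $x$ only through the vectors $h_t'x+z_t$. Since $I-h'h'^T/\gamma\succeq0$, these can be generated from $Y=\sqrt\gamma x+z$ and independent Gaussian noise, where $z$ is standard Gaussian. Hence $R_k$ and $x$ are conditionally independent given $Y$.

Put $\xi=\bar x-\mathbb E[\bar x\mid Y]$. Its entries are i.i.d. and bounded, with root mean square at least $\sqrt{\mathrm{mmse}(\gamma)}-\epsilon_0$. By Hoeffding's inequality, except with probability $\exp(-cN)$,
$$
\|\xi\|\ge\big(\sqrt{\mathrm{mmse}(\gamma)}-2\epsilon_0\big)\sqrt N .
$$
Let $R'$ be the span of $R_k$ and $\mathbb E[\bar x\mid Y]$. Given $Y$ and $R_k$, the entries of $\xi$ are independent, centered and bounded. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $R'$. This gives $\|P_{R'}\xi\|\le\epsilon_0\sqrt N$, except with probability $5^{q+1}\exp(-cN)$.

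If both bounds hold and $x\in\mathcal X$, then
$$
\|P_{R_k}^\perp x\|\ge\|P_{R'}^\perp\xi\|-\|x-\bar x\|\ge\big(\sqrt{\mathrm{mmse}(\gamma)}-4\epsilon_0\big)\sqrt N>\sqrt{eN}.
$$
By (13), the sum in (12) is at most $\exp(Cq\log N-cN)$, which tends to zero. ∎

## Appendix C: Proof of Lemma 3 and Theorem 2

Condition on $AA^T$, and assume its singular value bounds hold. Then $A=U_0\,\mathrm{diag}(s_i)V^T$, where $U_0$ is a fixed orthogonal matrix and $V\in\mathbb R^{N\times M}$ is uniform among matrices with orthonormal columns.

### A. Proof of Lemma 3

The upper bound is immediate. Choose $t\in(0,1)$ with $\alpha_3/t<\min\{\alpha,\delta\}$, and put $l=\lfloor\alpha_3N/t\rfloor$. Let $V'$ consist of the first $m$ rows of $V$. The first $l$ columns of $V$ have the law of $G(G^TG)^{-1/2}$, for an $N\times l$ standard Gaussian $G$. By (G1), the first $l$ columns of $V'$ have $\sigma_{\min}\ge c$ w.h.p. This event does not involve $v$.

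If $\bar f(v)\le\alpha_3$, then $J=\{i:f_i>t\}\subseteq[l]$. Multiply $I+vA_EA_E^T$ on both sides by $(I+vAA^T)^{-1/2}$. In the basis $U_0$, the resulting quadratic form is
$$
Q(u)=\|V'\mathrm{diag}(\sqrt{f_i})\,u\|^2+\sum_i(1-f_i)u_i^2 .
$$
It follows that $\|u_{J^c}\|^2\le Q(u)/(1-t)$ and $c\sqrt t\,\|u_J\|\le\sqrt{Q(u)}+\|u_{J^c}\|$. Together these give $Q(u)\ge c_1\|u\|^2$. ∎

### B. Fidelity and Tuning

Let $v\le CN^{2a+1}$ satisfy $\bar f(v)\le\alpha_3$. Put $P=I+vA_EA_E^T$ and $S=I+vAA^T$. One fidelity step and one product give $P^{-1}r=r-A_Eu^*$, where $u^*$ solves (3) with $\phi(u)=\|u\|^2/(2v)$.

By Lemma 3, the iteration $z\leftarrow z+c_1P^{-1}(r-Sz)$ contracts toward $S^{-1}r$ by the factor $1-c_1$ in the $S$-norm. All relevant norms are polynomial in $N$. So with $p=C\log N$, the inexact iteration contracts by $1-c_1/2$. Thus $O(\log N)$ steps compute $K_vr$ with error at most $N^{-a-2}\|r\|$.

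For tuning, use the grid $v_j=N^{-2a-1}(\alpha_3/\alpha_2)^j$ and a uniform level $\vartheta\in[\alpha_1,\alpha_2]$. We have $\bar f(v_0)\le1/N$ and $\bar f(v_{j+1})\le(\alpha_3/\alpha_2)\bar f(v_j)$. Also $\bar f(v)=\delta-o(1)$ for $v\ge N^{2a+1}$. So the first grid point $v$ with $\bar f(v)\ge\vartheta$ has index $O(\log N)$ and satisfies $\alpha_1\le\bar f(v)\le\alpha_3$.

For a standard Gaussian probe $g$, the quantities $g^TK_{v_j}Ag/N$ and $\|K_{v_j}Ag\|^2/N$ are unbiased for $\bar f(v_j)$ and $\sum_if_i^2/N$. Their variances are at most $2/N$. W.h.p. all computed estimates are within $N^{-1/4}$ of these values, and no $\bar f(v_j)$ is within $N^{-1/4}$ of $\vartheta$. The method then finds $v$ in $O(\log^2N)$ steps and knows $\bar f$ and $\chi$ up to $o(1)$. This $v$ depends only on $\vartheta$ and the singular values, so it is independent of $V$.

### C. State Evolution

We use the following case of the state evolution of VAMP [2]; for the form with side information, see [19, Thm. 2].

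*Let $O$ be Haar orthogonal. Let $\Lambda$ be deterministic, diagonal, uniformly bounded and of trace zero, with a limiting empirical law of second moment $\chi>0$. For constants $t_k\ge0$, let $x^0=0$ and*
$$
\mu^k=x^\dagger+O\Lambda O^T(x^k-x^\dagger)+t_kg^k,\qquad x^{k+1}=\mathcal D_k(\mu^k). \tag{14}
$$
*Put $e_0=\mathbb EX^2$, $Y_k=X+(\chi e_k+t_k^2)^{1/2}Z$ and $e_{k+1}=\mathbb E(\mathcal D_k(Y_k)-X)^2$. Suppose each $\mathcal D_k$ is smooth with bounded derivatives and $\mathbb E\mathcal D_k'(Y_k)=0$. Then for fixed $k$ and Lipschitz $\eta$, $\|\eta(\mu^k)-x^\dagger\|^2/N\to\mathbb E(\eta(Y_k)-X)^2$ in probability.*

In Algorithm 1, $O\Lambda O^T=I-K_vA/\bar f$. This matrix has trace zero, bounded norm, and second spectral moment $\chi\in[1/\delta-1,\bar\chi]$. Every sequence of such spectra has a convergent subsequence, so it suffices to treat convergent ones.

The measurement noise contributes $\|K_vw\|\le N^a\|w\|=o(\sqrt N)$. The numerical and estimation errors are also $o(\sqrt N)$, and all of these remain so through finitely many Lipschitz maps. Hence Algorithm 1 follows (14) with
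$$
Y_k=X+Z/\sqrt{\gamma_k},\qquad\gamma_k=1/(\bar\chi e_k),
$$
whatever the spectrum.

It remains to choose the denoisers, which we do as in [3]. For smooth compactly supported $\eta_k$, let
$$
\nu=\mathbb E\eta_k'(Y_k)=\sqrt{\gamma_k}\,\mathbb E[Z\eta_k(Y_k)],\qquad
\mathcal D_k(u)=\frac{\eta_k(u)-\nu u}{1-\nu}.
$$
Then $\mathbb E\mathcal D_k'(Y_k)=0$ and
$$
e_{k+1}=\frac{\mathbb E(\eta_k(Y_k)-X)^2-\nu^2/\gamma_k}{(1-\nu)^2}.
$$
Write $\psi(\gamma)=\gamma\,\mathrm{mmse}(\gamma)$. Comparison with the best linear estimator gives $\psi<1$. As $\eta_k(Y_k)$ tends to $\mathbb E[X\mid Y_k]$ in $L^2$, we get $\nu\to\psi(\gamma_k)$ and
$$
\frac{\gamma_{k+1}}{\gamma_k}\to\frac{\alpha_1}{1-\alpha_1}\cdot\frac{1-\psi(\gamma_k)}{\psi(\gamma_k)} . \tag{15}
$$

Pick $e'\in(\Psi(\alpha'),e)$ and put $\bar\gamma=\alpha'/e'$. By (4), $\psi(\gamma)\le\alpha'$ for all $\gamma\le\bar\gamma$. Since $\alpha'<\alpha_1$, the limit in (15) exceeds a fixed constant greater than one whenever $\gamma_k\le\bar\gamma$. With accurate enough $\eta_k$, we therefore reach $\gamma_{k_0}>\bar\gamma$ at an index $k_0$ independent of $N$.

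Then $\mathrm{mmse}(\gamma_{k_0})\le\mathrm{mmse}(\bar\gamma)\le e'<e$. Taking for $\eta$ a close Lipschitz approximation of the posterior mean proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We first show that w.h.p., for all $x$,
$$
F(x)-F(x^\dagger)\ge c\lambda\sqrt N\,\|x-x^\dagger\|-6\lambda . \tag{16}
$$

Let $\partial$ be the subdifferential of $\|\cdot\|_1$ at $x^\dagger$. Let $\mathcal K$ be the set of unit vectors $u$ with $\max_{s\in\partial}s^Tu\le c\sqrt N$. We bound its Gaussian width as in [21]. For $u\in\mathcal K$ and $t\ge0$,
$$
g^Tu\le\mathrm{dist}(g,t\partial)+tc\sqrt N .
$$
If $x^\dagger$ has $k$ nonzero entries and $g$ is standard Gaussian, then
$$
\mathbb E_g\,\mathrm{dist}(g,t\partial)^2=k(1+t^2)+(N-k)\,\mathbb E(|Z|-t)_+^2 .
$$
Since $\delta>\delta_{\rm DT}(\epsilon)$, we can fix $t$ and then $c\in(0,1]$ so that w.h.p. $\mathbb E_g\sup_{u\in\mathcal K}g^Tu\le(\sqrt\delta-c)\sqrt N$.

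Gordon's escape theorem [20] says that a uniform subspace of codimension $M$ misses a closed subset of the sphere w.h.p., provided that $\sqrt M$ minus its Gaussian width tends to infinity. The null space of $A$ is such a subspace. So w.h.p.
$$
\|x^\dagger+u_0\|_1-\|x^\dagger\|_1\ge c\sqrt N\|u_0\|\qquad\text{whenever }Au_0=0 .
$$
Split $u=x-x^\dagger$ into its null-space part $u_0$ and its row-space part $u_1$. With $h(x)=\frac12\|y-Ax\|^2$, we obtain
$$
\begin{aligned}
\|x\|_1-\|x^\dagger\|_1&\ge c\sqrt N\|u\|-2\sqrt N\|u_1\|,\\
h(x)-h(x^\dagger)&\ge\tfrac14\|Au\|^2-\|w\|^2\ge\tfrac14N^{-12}\|u_1\|^2-\|w\|^2 .
\end{aligned}
$$
W.h.p. $\|w\|^2\le2\lambda$. Also $\frac14N^{-12}r^2-2\lambda\sqrt N\,r\ge-4\lambda$ for all real $r$. This proves (16). In particular,
$$
F(x^\dagger)-6\lambda\le\min F\le F(x^\dagger)=(\mathbb E|X|+o(1))\,\lambda N. \tag{17}
$$
Part 2 follows from Theorem 1, (16) and (17).

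For part 1 we use the ergodic estimate of He and Yuan [22]. The optimality conditions in (7) are
$$
s^{k+1}\in\lambda\,\partial\|z^{k+1}\|_1,\qquad\nabla h(x^{k+1})=(z^k-z^{k+1})/v-s^{k+1}.
$$
For any $s$, put $V_k=\frac1{2v}\|z^k-x^\dagger\|^2+\frac v2\|s^k-s\|^2$. Convexity gives
$$
\begin{aligned}
&h(x^{k+1})+\lambda\|z^{k+1}\|_1+s^T(x^{k+1}-z^{k+1})-F(x^\dagger)\\
&\qquad\le V_k-V_{k+1}-\tfrac1{2v}\|z^{k+1}-z^k+v(s^{k+1}-s^k)\|^2 .
\end{aligned}
$$
Average over the first $k$ iterations and apply Jensen's inequality. Then choose $s=\lambda\,\mathrm{sgn}(\bar x^k-\bar z^k)$, where $\bar z^k$ is the mean of $z^1,\dots,z^k$. With $v=1/\lambda$, this yields
$$
F(\bar x^k)-F(x^\dagger)\le\frac{\lambda(\|x^\dagger\|^2+N)}{2k}.
$$
Together with (16) and (17), this proves part 1. ∎
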